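# Score matching on an unknown polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score matching for non-negative data uses a weight that is tailored to a known domain. We show that such a weight can be computed from the data, in closed form, when the domain is an unknown polyhedron and the log-density is an unknown polynomial of fixed degree. We assume that in some unknown coordinate system each variable occurs in a bounded number of constraints. The number of facets may be proportional to the dimension $n$. Sample size and running time are polynomial in $n$, the inverse accuracy, and a condition number. The polynomial is always estimated. If it is concave, or if every facet carries non-negligible density, the domain is estimated too, and so is the distribution in total variation. Two consequences are polynomial-time estimators for a gaussian truncated to $n+O(1)$ well-conditioned unknown halfspaces, and for the uniform distribution on any polytope with $n+O(1)$ facet directions.

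*Key words:* Statistical estimation, non-normalized models, score matching, truncated data, intersections of halfspaces

## 1 Introduction

Suppose that a random vector in $\mathbb R^n$, $n\ge2$, has the density

$$p(x)=\frac1Z\,e^{f(x)}\,1_S(x),\qquad S=\{x:\ a_j^Tx+b_j\ge0,\ j=1,\dots,m\},\tag{1}$$

where $f$ is a polynomial and the $a_j$ are unit vectors. The constant $Z$ is in general intractable. Score matching [1] avoids it, and Hyvärinen [2] extended the method to $S=\mathbb R^n_+$. His estimator minimizes, over polynomials $g$,

$$\tilde J(g)=\hat E\Big\{\tfrac12\nabla g^TG\,\nabla g+\operatorname{div}(G\nabla g)\Big\},\tag{2}$$

where $\hat E$ is the sample average and $G(x)=\operatorname{diag}(x_1^2,\dots,x_n^2)$. The objective is quadratic, so the solution has a closed form. The weight works because $G=\sum_iV_iV_i^T$, where the vector field $V_i$ generates rescaling of the $i$-th variable and is therefore tangent to the boundary. Other weights and other known domains are treated in [3,4,5].

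If the non-negative variables are observed only after an unknown linear mixing, the domain is unknown and this weight is unavailable. The domain then has $n$ unknown facets, which is beyond the polynomial-time methods that we know of.

For a gaussian truncated to $m$ unknown halfspaces whose intersection has constant probability, the methods of [6,7] take time $n^{\mathrm{poly}(1/\varepsilon)\log m}$ at accuracy $\varepsilon$. Polynomial time is known for one halfspace or an axis-parallel box [7]. It is also known for two orthogonal halfspaces when the covariance is the identity [8], and the authors of [8] expect this to extend to more orthogonal halfspaces. A recent method [9] runs in polynomial time when a polynomial of fixed degree vanishes on the boundary. For a polyhedron, that degree is the number of facets. Even with labelled examples from a known gaussian, the bounds of [10,11] are not polynomial in both $m$ and $1/\varepsilon$. For uniform distributions, parallelepipeds [12] and simplices [13] can be learned by methods related to independent component analysis.

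Here we estimate the tangent vector fields themselves. They can have low degree when the boundary has high degree: for a linearly transformed orthant they are linear. They supply the weight in (2), and near a facet the least eigenvector of this weight is close to the normal of the facet.

Section 2 constructs the estimator. It gives polynomial bounds for well-conditioned models in which, in some unknown coordinates, each variable occurs in a bounded number of constraints. Section 3 applies them to mixtures of dependent non-negative variables, to gaussians truncated by $n+O(1)$ well-conditioned halfspaces, and to arbitrary polytopes with $n+O(1)$ facet directions.

Some ingredients have precedents. Lasserre and Putinar [14] recover an algebraic boundary from exact moments by Stokes' theorem. Tangent polynomial fields are the logarithmic vector fields of Saito [15]. Kayal [16] finds hidden coordinates of a polynomial by solving linear equations for its infinitesimal symmetries. The main new step is Theorem 1, which shows that moments of bounded order test tangency on each facet separately.

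## 2 Estimation when the domain is unknown

### 2.1 The model

Fix integers $k,d\ge1$, and let $\kappa\ge2$. We call the model (1) *$(k,d,\kappa)$-regular* if $\deg f\le d$ and the following conditions hold in some affine coordinates $s$.

- **(R1)** Each variable $s_i$ occurs in at most $k$ constraints.
- **(R2)** The inward unit normals of any two constraints are at distance at least $1/\kappa$.
- **(R3)** $S$ contains the ball $|s|\le1/\kappa$.
- **(R4)** The non-constant coefficients of $f$ have absolute value at most $\kappa$, and $E\exp(|s|/\kappa)\le2$.

We call $s$ the hidden coordinates. The estimator is given $k$ and $d$, but neither $\kappa$ nor these coordinates.

Condition (R1) is the structural assumption, and it implies $m\le kn$. It holds with $k=1$ for an affine image of the orthant, and with $k=2$ for simplices and parallelepipeds. It holds with $k=r+1$ whenever all but $r$ of the normals are linearly independent. The other conditions control conditioning. They require neither that $f$ be concave nor that $e^f$ be integrable outside $S$.

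We write $\|P\|$ for the Euclidean norm of the coefficients of a polynomial or polynomial vector field $P$. Put

$$\rho_j(x)=a_j^Tx+b_j,\qquad \ell_j=\rho_j/\|\rho_j\|,\qquad H_j=\{\rho_j=0\},\qquad F_j=S\cap H_j .$$

Let $\sigma_j$ be surface measure on $F_j$ weighted by $p$, and write $\sigma_j(P)$ for the integral of $P$. The total mass $w_j$ of $\sigma_j$ is the density of $\rho_j(x)$ at zero. Let $\mu$ be the measure with density $e^f/Z$ on all of $\mathbb R^n$, so that $\mu(S)=1$.

### 2.2 Construction of the estimator

Call a vector field $V$ *tangent* if $a_j^TV=0$ on $H_j$ for every $j$. Put $\mathcal AV=\operatorname{div}V+V^T\nabla f$. For polynomial $V,v,\phi$, partial integration gives (see Appendix A)

$$\Lambda(V,v;\phi):=E\{V^T\nabla\phi+v\phi\}=E\{(v-\mathcal AV)\phi\}-\sum_j\sigma_j(\phi\,a_j^TV).\tag{3}$$

If $V$ is tangent and $v=\mathcal AV$, this is zero for every $\phi$. The definition of $\Lambda$ is linear in $(V,v)$ and uses only moments of the data. Thus we can search for tangent fields by least squares.

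Let $q=2k+d$. Take $4T$ independent observations, with $T>n$, and split them into four batches of size $T$.

**Whitening.** Use the mean and covariance of the first batch to center and whiten all the data. The remaining steps use these coordinates.

**The weight.** Let $\hat\Lambda$ be $\Lambda$ with the expectation replaced by the average over the second batch. For fields $V$ of degree at most $2k$, define

$$N(V)=\min_{\deg v<q}\Big\{\|V\|^2+\|v\|^2+T\sum_\phi\hat\Lambda(V,v;\phi)^2\Big\},\tag{4}$$

where $\phi$ runs over the monomials of degree at most $q^2$. This is a positive-definite quadratic form. Take a basis $V_1,V_2,\dots$ that is orthonormal for it, and put $G(x)=\sum_lV_l(x)V_l(x)^T$. Equivalently, for every vector $e$,

$$e^TG(x)e=\max_{N(V)\le1}\,(e^TV(x))^2.\tag{5}$$

**The log-density.** Let $\hat f$ minimize (2), with this $G$ and the second batch, over polynomials of degree at most $d$ without constant term.

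**The domain.** Call the first $\lceil\sqrt T\rceil$ points of the third batch *probes*. At each probe $x$, compute a unit eigenvector $e(x)$ for the least eigenvalue of $G(x)$. For each of these directions, and for each coordinate direction, take the narrowest slab perpendicular to it that contains the fourth batch. Let $\hat S$ be the intersection of the slabs, and let $\hat p\propto e^{\hat f}1_{\hat S}$.

Most probes give useless directions. These do no harm, because every slab contains almost all the probability.

For fixed $k$ and $d$, the computation consists of polynomially many arithmetic operations and symmetric eigendecompositions of polynomial size. This is what we mean by polynomial time. No normalization constant is computed.

### 2.3 Analysis of the estimator

The difficulty is that the boundary terms in (3) might cancel, so that a field passes all the tests without being tangent. The obvious way to isolate one facet is to make $\phi$ vanish on all the others, but this requires degree $m-1$. We instead make $\phi$ orthogonal to their contributions, by a formula of Rodrigues type. The following theorem is proven in Appendix A.

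**Theorem 1** *Let the model be regular, and let $\deg V\le2k$ and $\deg v<q$. For a vector $u$, put $J=\{l:a_l^Tu\ne0\}$. Let $j\in J$ and $h=\prod_{l\in J\setminus\{j\}}\ell_l$. For any polynomial $\chi$, define the polynomial*

$$\phi=e^{-f}\,\partial_u^{\,q}\big(e^f\rho_j^{\,q}\,h^{q+1}\chi\big),\tag{6}$$

*where $\partial_u=u^T\nabla$. Then*

$$\Lambda(V,v;\phi)=-q!\,(a_j^Tu)^q\;\sigma_j\big(h^{q+1}\chi\;a_j^TV\big).\tag{7}$$

If $u$ is a hidden coordinate axis, then $|J|\le k$, and the degree of $\phi$ is bounded independently of $n$ and $m$. The choice $\chi=a_j^TV$ makes the integrand in (7) non-negative, so nothing cancels. The polynomial (6) depends on the unknown model, but the estimator does not need to know it, because (4) tests all polynomials of that degree.

Our main result is the following theorem, proven in Appendices B and C.

**Theorem 2** *There is a constant $C$, depending only on $k$ and $d$, with the following property. Let the model be $(k,d,\kappa)$-regular, let $0<\varepsilon<1$, and let $T\ge(n\kappa/\varepsilon)^C$. Then, with probability at least $0.9$:*

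*(a) In the hidden coordinates, every non-constant coefficient of $\hat f-f$ has absolute value at most $\varepsilon$.*

*(b) If $f$ is concave on $\mathbb R^n$, then $\mu(S\triangle\hat S)\le\varepsilon$, and the total variation distance between $\hat p$ and $p$ is at most $\varepsilon$.*

Concavity is needed only for facets with very small $w_j$. Without it, $e^f$ could have a large unobserved mode behind such a facet. When there are no such facets, we can also identify the individual constraints.

Let $\lambda_1(x)\le\lambda_2(x)$ be the two least eigenvalues of $G(x)$. Retain a probe $x$ if

$$\lambda_1(x)\le T^{-1/3}\quad\text{and}\quad\lambda_2(x)\ge T^{-1/(6k)},\tag{8}$$

and list the hyperplane through $x$ perpendicular to $e(x)$. Call two hyperplanes $\varepsilon$-close if, in the hidden coordinates, their unit normals and offsets agree within $\varepsilon$ up to a common sign.

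**Theorem 3** *In the setting of Theorem 2, with a suitable $C$, assume that $w_j\ge1/\kappa$ for every $j$ in the hidden coordinates. Then, with probability at least $0.9$:*

*(a) The error in Theorem 2(a) is at most $(n\kappa)^C/\sqrt T$.*

*(b) The conclusions of Theorem 2(b) hold whether or not $f$ is concave.*

*(c) Every listed hyperplane is $\varepsilon$-close to some $H_j$, and every $H_j$ is $\varepsilon$-close to a listed hyperplane.*

The proof is in Appendix D.

## 3 Examples

### 3.1 Non-negative data in an unknown basis

Let $x=Bs+b$, where $B$ is invertible and $s$ has a polynomial log-density on $\mathbb R^n_+$. Conditions (R1)–(R3) hold with $k=1$ after a translation. Suppose that (R4) holds as well, and that each $s_i$ has density at least $1/\kappa$ at zero.

Theorem 3 then estimates the hyperplanes $s_i=0$ in polynomial time. These determine the rows of $B^{-1}$ up to order and scale. In contrast to non-negative independent component analysis [17], the components may be dependent and correlated. In particular, they may follow the non-negative gaussian model of [2].

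### 3.2 Truncated gaussians and intersections of halfspaces

The next theorem is proven in Appendix E.

**Theorem 4** *Fix $r\ge0$. There is a constant $C$, depending only on $r$, such that the following hold for $0<\varepsilon<1$.*

*(a) Let an unknown non-degenerate gaussian be truncated to an unknown polyhedron $S$. In coordinates where the gaussian is standard, assume for a given $L\ge2$ that:*

- *all but $r$ of the unit normals are linearly independent, and their matrix has least singular value at least $1/L$;*
- *any two unit normals are at distance at least $1/L$;*
- *$S$ contains a ball of radius $1/L$ whose center has norm at most $L$.*

*Then sample size and time $(nL/\varepsilon)^C$ suffice, with probability at least $0.9$, to estimate both the truncated and the untruncated gaussian within $\varepsilon$ in total variation.*

*(b) Take any $m\le n+r$ halfspaces, and add independent $\mathcal N(0,\tau^2I)$ vectors to their unit normals, where $0<\tau\le1$. With probability at least $0.8$ over the perturbation and the data, their intersection can be learned to error $\varepsilon$ from labelled standard gaussian examples, with sample size and time $(n/(\tau\varepsilon))^C$.*

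In part (a), the gaussian probability of $S$ may be exponentially small, as it is for the orthant. For $r=0$, the exponent is an absolute constant for any number of halfspaces up to $n$.

### 3.3 Uniform distribution on a polytope

For uniform distributions, the conditioning assumptions can be removed. We count parallel facets as having the same direction.

**Theorem 5** *Fix $r\ge0$. There is a constant $C$, depending only on $r$, with the following property. Let $S\subset\mathbb R^n$ be any bounded full-dimensional polytope whose facets have at most $n+r$ directions, and let $0<\varepsilon<1$. From $(n/\varepsilon)^C$ uniform points in $S$, one can compute in polynomial time a polytope $\hat S$ such that $\operatorname{vol}(S\triangle\hat S)\le\varepsilon\operatorname{vol}(S)$ with probability at least $0.8$.*

The proof is in Appendix F. Parallelepipeds [12] are the case $r=0$, and simplices [13] belong to the case $r=1$. To our knowledge, polynomial time was not known even for general polytopes with $n+2$ facets.

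## 4 Conclusion

The boundary weight of non-negative score matching can be estimated from moments of bounded order. For regular polyhedral models, this gives a polynomial-time estimator of the log-density. It also gives the domain, if the log-density is concave or every facet carries enough density.

The exponents in our bounds are large, and we make no claim about practical sample sizes. The polytope $\hat S$ generally has more facets than $S$. The results do not cover general polytopes with polynomially many facets.

## A Proof of Theorem 1

For a smooth field $W$ with compact support, the divergence theorem gives

$$E\{\mathcal AW\}=-\sum_j\sigma_j(a_j^TW).\tag{A.1}$$

Let $y$ be an interior point of $S$. On $F_j$ we have $a_j^T(x-y)=-\rho_j(y)<0$. Apply (A.1) to $(1+|x|^2)^D(x-y)$ times a smooth non-negative cutoff, and let the cutoff radius grow. All moments of $p$ are finite, so Fatou's lemma gives

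$$\sum_j\rho_j(y)\,\sigma_j\big((1+|x|^2)^D\big)\le E\big\{\mathcal A\big((1+|x|^2)^D(x-y)\big)\big\}.\tag{A.2}$$

Thus every $\sigma_j$ has finite moments. By dominated convergence, (A.1) holds for polynomial fields. Taking $W=\phi V$ proves (3).

Put $\Phi=e^f\rho_j^qh^{q+1}\chi$, so that $e^f\phi=\partial_u^q\Phi$. A line parallel to $u$ meets $S$ in an interval $I$, whose finite endpoints lie on hyperplanes $H_l$ with $l\in J$. At these endpoints, $\Phi$ and its first $q-1$ derivatives along the line vanish.

On almost every such line, every polynomial times $e^f$ is integrable over $I$. The same is true of its derivative, so it tends to zero at any infinite endpoint. Hence $q$ partial integrations give

$$\int_IP\,\partial_u^q\Phi=0\qquad\text{whenever }\deg P<q.\tag{A.3}$$

Now consider the terms of (3).

- The polynomial $v-\mathcal AV$ has degree less than $q$. By (A.3) and Fubini's theorem, $E\{(v-\mathcal AV)\phi\}=0$.
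- If $l\notin J$, then $u$ is parallel to $H_l$. The same argument, applied to lines within $H_l$, gives $\sigma_l(\phi\,a_l^TV)=0$.
- If $l\in J\setminus\{j\}$, then $\Phi$ contains the factor $\ell_l^{q+1}$. Thus $\phi=0$ on $H_l$.
- On $H_j$, the only non-zero term of $\partial_u^q\Phi$ is the one in which all derivatives fall on $\rho_j^q$. Thus $\phi=q!\,(a_j^Tu)^qh^{q+1}\chi$ there.

This proves (7).

## B Auxiliary estimates

Put $Q=n\kappa$. All polynomials below have degrees bounded in terms of $k$ and $d$. The positive constants $C,c$ depend only on $k$ and $d$, and may change from line to line.

We use three elementary bounds. First, $\|P_1P_2\|\le n^C\|P_1\|\|P_2\|$. Second, an affine substitution with entries bounded by $K\ge1$ increases $\|P\|$ by a factor of at most $(nK)^C$. Third, $P$ and its gradient are bounded by $(nR)^C\|P\|$ on the ball $|x|\le R$, for $R\ge1$.

### B.1 Polynomials are rarely small

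**Lemma 1** *Let $K\ge2n$, and let $\nu\propto e^{f_0}1_\Omega$ be a probability density in dimension at most $n$. Assume that $\Omega$ is convex and contains a ball of radius $1/K$ whose center has norm at most $K$. Assume that the non-constant coefficients of the polynomial $f_0$ are bounded by $K$, and that $E_\nu|x|^2\le K^2$. Then, for every polynomial $P$ and $0<\vartheta\le1/2$,*

$$\nu\big\{|P(x)|\ge(\vartheta/K)^C\|P\|\big\}\ge1-\vartheta .$$

*Proof.* Let $X\sim\nu$ and $R=2K/\vartheta$, so that $|X|\le R$ with probability at least $1-\vartheta$. Let $Y$ be independent of $X$ and uniform on an axis-parallel cube of side $1/(nK)$ inside the given ball. Put $X'=(1-t)X+tY\in\Omega$.

For fixed $Y$, this map has Jacobian at least $(1-t)^n$, and it changes $f_0$ by at most $t(KR)^C$ on $|X|\le R$. Choose $t=(\vartheta/K)^C$ with $C$ large. Then the law of $X'$, restricted to the event $|X|\le R$, is at most $(1+\vartheta)\nu$.

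Given such an $X$, the point $X'$ is uniform on a cube of side $t/(nK)$ within the ball of radius $R$. The orthonormal product Legendre polynomials of this cube have coefficients at most $(K/\vartheta)^C$. Expanding $P$ in them shows that its root mean square on the cube is at least $(\vartheta/K)^C\|P\|$.

The Carbery–Wright inequality [18] states that, for the uniform distribution on a convex body and a non-zero polynomial of degree at most $D$,

$$\Pr\{|P|\le\xi\,(EP^2)^{1/2}\}\le C_0D\,\xi^{1/D},$$

where $C_0$ is absolute. So $|P(X')|\ge(\vartheta/K)^C\|P\|$ with conditional probability at least $1-\vartheta$. The set in the lemma therefore has $\nu$-measure at least $(1-\vartheta)^2/(1+\vartheta)\ge1-3\vartheta$. Replace $\vartheta$ by $\vartheta/3$. ∎

### B.2 Whitening

Apply Lemma 1 to linear polynomials in the hidden coordinates. Together with (R4), it shows that the covariance of $s$ has eigenvalues in $[Q^{-C},Q^C]$. Let $T$ exceed a large power of $Q$. By Chebyshev's inequality, with probability at least $0.99$ the sample covariance obeys bounds of the same form, and the sample mean has norm at most $Q^C$. The affine map between hidden and whitened coordinates, and its inverse, then have entries at most $Q^C$.

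We condition on this event and use whitened coordinates from now on. The following facts hold.

- $S$ contains a ball of radius $Q^{-C}$ about a point $y$ with $|y|\le Q^C$.
- The non-constant coefficients of $f$ are bounded by $Q^C$, and $E\exp(|x|/Q^C)\le2$.
- Distinct normals are at distance at least $Q^{-C}$.
- Let $u_1,\dots,u_n$ be unit vectors along the hidden axes. Every vector $z$ equals $\sum_ic_iu_i$ with $\sum_i|c_i|\le Q^C|z|$.
- Each set $J_i=\{l:a_l^Tu_i\ne0\}$ has at most $k$ elements.

From (A.2) we obtain, for every $j$ and every polynomial $P$,

$$\sigma_j(|P|)\le Q^C\|P\|,\qquad\rho_j(y)\,w_j\le Q^C.\tag{B.1}$$

We will also use the following fact about contractions. Let $R\ge\max(1,|y'|)$ and $0\le t\le1/2$. On the ball $|x|\le R$, the map $x\mapsto(1-t)x+ty'$ changes volume, area within a hyperplane, and $e^f$ by factors between

$$\exp\big(-t(QR)^C\big)\quad\text{and}\quad\exp\big(t(QR)^C\big).\tag{B.2}$$

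### B.3 Visible facets

Fix a threshold $0<w\le1$ and put $K=Q/w$. Call $j$ *visible* if $w_j\ge w$. In that case $\|\rho_j\|\le K^C$ by (B.1). Let $\pi_j$ be the orthogonal projection onto $H_j$.

**Lemma 2** *Let $j$ be visible.*

*(i) For every polynomial $P$ and $0<\vartheta\le1/2$, we have $|P(x)|\ge(\vartheta/K)^C\|P\circ\pi_j\|$ with probability at least $1-\vartheta$ under $\sigma_j/w_j$.*

*(ii) There is a set $F_j^*\subset F_j$ of $\sigma_j$-measure at least $3w_j/4$ on which $|x|\le K^C$ and $\ell_l(x)\ge K^{-C}$ for all $l\ne j$.*

*Proof.* By (B.1), the second moment of $\sigma_j/w_j$ is at most $K^C$. Hence $F'=F_j\cap\{|x|\le K^C\}$ has measure at least $w/2$. We first show that $F'$ is not thin.

Let $\delta$ be its width in a unit direction $e$ perpendicular to $a_j$. Choose $\beta=Q^{-C}$ so that the ball of radius $2\beta$ about $y$ lies in $S$. Choose $t=K^{-C}$ so small that the factors (B.2) are close to one. For $|\zeta|\le\beta$, the cylinder

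$$\{(1-t)x+t(y+\alpha a_j+\zeta e):\ x\in F',\ |\alpha|\le\beta\}$$

lies in $S$ and has probability at least $t\beta w/2$. Values of $\zeta$ spaced $2\delta/t$ apart give disjoint cylinders, and there are at least $t\beta/\delta$ such values. Therefore $\delta\ge t^2\beta^2w/2\ge K^{-C}$.

A convex body in dimension $n'$ of minimal width $\delta$ contains a ball of radius $\delta/(n'+1)$ about its centroid. Thus $F'$ contains a ball of radius $K^{-C}$ within $H_j$. Lemma 1, applied in orthonormal coordinates on $H_j$, proves (i).

For (ii), it suffices to show that $\xi:=\|\ell_l\circ\pi_j\|\ge K^{-C}$ for each $l\ne j$. Indeed, we can then apply (i) with $\vartheta=1/(8m)$, and Markov's inequality to $|x|^2$.

Write $\ell_l=\ell_l\circ\pi_j+\alpha\rho_j$ with a scalar $\alpha$. Since $\|\ell_l\|=1$, either $\xi\ge1/2$ or $|\alpha|\ge K^{-C}$. Assume the latter. If $\alpha<0$, then

$$0\le\ell_l(y)\le Q^C\xi-|\alpha|\rho_j(y),$$

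and $\rho_j(y)\ge Q^{-C}$ gives the claim. If $\alpha>0$, then $|\nabla\ell_l-\alpha a_j|\le\xi$, so $|a_l-a_j|\le2\xi/\alpha$. The separation of the normals gives the claim. ∎

## C Proof of Theorem 2

Put $\eta=T^{-1/2}$. We allow any threshold $w\in[T^{-c_0},1]$, where $c_0>0$ is small. As $T$ exceeds a large power of $Q$, all the quantities $K^CT^{-1/4}$ below are then small.

By Chebyshev's inequality, with probability at least $0.99$ all moments of the second batch up to degree $q^2+q$ have error at most $Q^C\eta$. We condition on this event.

*Step 1: tangent fields are accepted.* If $V$ is tangent, take $v=\mathcal AV$ in (4). Then $\Lambda(V,v;\phi)=0$, so $|\hat\Lambda(V,v;\phi)|\le Q^C\eta\|V\|$ for each monomial $\phi$. Thus $N(V)\le Q^C\|V\|^2$. By (5), every tangent field of degree at most $2k$ satisfies

$$|e^TV(x)|\le Q^C\|V\|\,\big(e^TG(x)e\big)^{1/2}\qquad\text{for all }e,x.\tag{C.1}$$

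In particular, this applies to the fields $h_iu_i$, where $h_i=\prod_{l\in J_i}\ell_l$.

*Step 2: accepted fields are nearly tangent.* Let $N(V)\le1$, and let $v$ attain the minimum in (4). Then $\|V\|,\|v\|\le1$, and

$$|\Lambda(V,v;\phi)|\le Q^C\eta\|\phi\|\qquad\text{whenever }\deg\phi\le q^2.$$

Let $j$ be visible. Expanding $a_j$ in the basis $(u_i)$ gives an index $i_0$ with $|a_j^Tu_{i_0}|\ge Q^{-C}$. Apply Theorem 1 with $u=u_{i_0}$ and $\chi=(a_j^TV)\circ\pi_j$. The polynomial (6) has degree at most

$$k(q+1)+2k+q(d-1)\le q^2,$$

and its norm is at most $K^C\|\chi\|$. Therefore

$$\sigma_j(h^{q+1}\chi^2)\le K^C\eta\|\chi\|.$$

The integrand is non-negative. By Lemma 2, it is at least $K^{-C}\|\chi\|^2$ on a set of measure at least $w/4$. We conclude that

$$\|(a_j^TV)\circ\pi_j\|\le K^C\eta.\tag{C.2}$$

Since $|x-\pi_jx|=\rho_j(x)$ for $x\in S$, equation (5) now gives

$$a_j^TG(x)a_j\le K^C(1+|x|)^C\big(\eta+\rho_j(x)\big)^2,\qquad x\in S.\tag{C.3}$$

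*Step 3: the log-density.* Each basis field has $\|V_l\|\le1$, so $G$ has coefficients at most $Q^C$. Let $g$ have degree at most $d$ and no constant term. For some $i$ we have $\|\partial_{u_i}g\|\ge Q^{-C}\|g\|$. Use (C.1) for $h_iu_i$, and apply Lemma 1 to $\partial_{u_i}g$ and to each factor of $h_i$. This gives

$$E\{\nabla g^TG\nabla g\}\ge Q^{-C}E\{h_i^2(\partial_{u_i}g)^2\}\ge Q^{-C}\|g\|^2.$$

The sample average obeys a bound of the same form, because the moment errors are small. Thus $\hat f$ exists and is unique.

Now let $g$ be $\hat f-f$ with its constant term removed. The first-order condition for (2), followed by (A.1), gives

$$Q^{-C}\|g\|^2\le\hat E\{\nabla g^TG\nabla g\}=-\hat E\{\mathcal A(G\nabla g)\}\le Q^C\eta\|g\|+\sum_j|\sigma_j(a_j^TG\nabla g)|.$$

Here $a_j^TG\nabla g=\sum_l(a_j^TV_l)(V_l^T\nabla g)$. By (C.2), a visible $j$ contributes at most $K^C\eta\|g\|$. By the Cauchy–Schwarz inequality and (B.1), any other $j$ contributes at most $Q^C\sqrt w\,\|g\|$. Hence

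$$\|g\|\le K^C\eta+Q^C\sqrt w,\tag{C.4}$$

and the last term is absent if every $j$ is visible.

*Step 4: the normals.* Let $j$ be visible and $\delta=T^{-1/4}$. Call a point *good for $j$* if it has the form $(1-t)x+ty$ with $x\in F_j^*$ and $0\le t\le\delta/\rho_j(y)$. A good point has norm at most $K^C$. It satisfies $\rho_j\le\delta$, and $\ell_l\ge K^{-C}$ for all $l\ne j$.

The parametrization by $(x,t)$ has Jacobian $(1-t)^{n-1}\rho_j(y)$. By (B.2), the good points have probability at least $w\delta/4$. There are at least $\sqrt T$ probes. So, with probability at least $0.99$, every visible $j$ has a good probe.

With $i_0$ as in Step 2, define

$$\tilde u_i=u_i-\frac{a_j^Tu_i}{a_j^Tu_{i_0}}\,u_{i_0},\qquad W_i=\tilde u_i\prod_{l\in(J_i\cup J_{i_0})\setminus\{j\}}\ell_l.$$

The vector $\tilde u_i$ is perpendicular to $a_j$, and to every $a_l$ with $l\notin J_i\cup J_{i_0}$. The product vanishes on the remaining hyperplanes. Thus $W_i$ is tangent, and its degree is at most $2k$. At a good point $x$, (C.1) gives $|e^T\tilde u_i|\le K^C(e^TG(x)e)^{1/2}$ for every $e$.

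If $z=\sum_ic_iu_i$ is perpendicular to $a_j$, then also $z=\sum_ic_i\tilde u_i$. Take $z=e-(a_j^Te)a_j$ and use $|z|^2=e^Tz$. This yields

$$|e-(a_j^Te)a_j|\le K^C\big(e^TG(x)e\big)^{1/2}.\tag{C.5}$$

For the least eigenvector, $e(x)^TG(x)e(x)\le a_j^TG(x)a_j$. By (C.3), a good probe therefore satisfies

$$\min_\pm|e(x)\pm a_j|\le K^CT^{-1/4}.\tag{C.6}$$

*Step 5: the domain.* The slab directions do not depend on the fourth batch. By exchangeability, a new observation falls outside a given slab with probability at most $2/(T+1)$. Thus, for any model of the form (1),

$$E\,\mu(S\setminus\hat S)\le2\big(n+\lceil\sqrt T\rceil\big)/T.\tag{C.7}$$

So $\mu(S\setminus\hat S)\le Q^C\eta$ with probability at least $0.99$. By the exponential moment bound, with probability at least $0.99$ the probes and $\hat S$ lie in the ball of radius $R=Q^C\log T$ about the origin. For $\hat S$, this uses the slabs in the coordinate directions.

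Every observation satisfies $\rho_j\ge0$. By (C.6), the slab of a good probe therefore forces $\rho_j\ge-K^CRT^{-1/4}$ on $\hat S$. Choose $t=K^CRT^{-1/4}$ with a larger constant $C$, and put

$$\Omega=(1-t)\hat S+ty.$$

This convex body satisfies every visible constraint strictly.

Now set $w=T^{-c_0}$ with $c_0$ small enough. Write $\epsilon_T$ for any bound of the form $Q^CT^{-c}$. Then (C.4) gives $\|g\|\le\epsilon_T$, which proves (a) after changing to the hidden coordinates. Apply (B.2) to $\hat S$ and to $\hat S\cap S$. Since the contraction maps $S$ into itself, we get

$$\mu(\hat S)\le(1+\epsilon_T)\,\mu(\Omega),\qquad\mu(\Omega\cap S)\ge1/2.\tag{C.8}$$

Assume that $f$ is concave. We use the isoperimetric inequality for log-concave weights on a convex body [19]. It states that, when the body is cut into two parts, the smaller part has measure at most the diameter times the weighted area of the cut. No visible facet meets $\Omega$, so

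$$\min\{\mu(\Omega\cap S),\ \mu(\Omega\setminus S)\}\le2Rmw\le\epsilon_T.$$

By (C.8), the minimum is attained by the second term, and $\mu(\hat S)\le1+\epsilon_T$. Together with $\mu(\hat S\cap S)\ge1-\epsilon_T$, this gives $\mu(S\triangle\hat S)\le\epsilon_T$.

Finally, $\hat p$ is proportional to $e^g\mu$ on $\hat S$, where $|g|\le(nR)^C\|g\|\le\epsilon_T$. Hence its total variation distance from $p$ is at most $\epsilon_T$. The assumed lower bound on $T$ makes all these errors at most $\varepsilon$. The five exceptional events have total probability at most $0.05$.

## D Proof of Theorem 3

Whitening multiplies $\rho_j$ by a factor in $[Q^{-C},Q^C]$ and divides $w_j$ by the same factor. We can therefore use Appendix C with $w=Q^{-C}$, and every $j$ is visible.

Part (a) is (C.4) without its last term. In Step 5 we now have $\Omega\subset S$, so (C.8) gives $\mu(\hat S)\le1+\epsilon_T$ directly. The rest of that step proves (b).

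For (c), first let $x$ be a good probe for $j$. Then $\lambda_1(x)\le Q^CT^{-1/2}$ by (C.3). Also $\lambda_2(x)\ge Q^{-C}$, by (C.5) and the min–max principle. Thus $x$ is retained. Its hyperplane is $\varepsilon$-close to $H_j$, by (C.6) and $\rho_j(x)\le T^{-1/4}$.

Conversely, let $x$ be any retained probe. Choose $i$ with $|e(x)^Tu_i|\ge Q^{-C}$. Applying (C.1) to $h_iu_i$ gives $h_i(x)\le Q^CT^{-1/6}<1$. Since $h_i$ has at most $k$ factors, some $j$ satisfies $\rho_j(x)\le Q^CT^{-1/(6k)}$. By (C.3),

$$\lambda_2(x)\big(1-(a_j^Te(x))^2\big)\le a_j^TG(x)a_j\le(QR)^CT^{-1/(3k)}.$$

The second condition in (8) gives $1-(a_j^Te(x))^2\le(QR)^CT^{-1/(6k)}$. Since $|x|\le R$, the listed hyperplane is $\varepsilon$-close to $H_j$.

## E Proof of Theorem 4

(a) Let $z$ denote the coordinates in which the gaussian is standard, and let $z_0$ be the center of the given ball. Form a matrix $M$ whose rows are the independent normals, followed by an orthonormal basis of their orthogonal complement. Its singular values lie in $[1/L,\sqrt n]$.

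Put $s=M(z-z_0)$. Each independent constraint involves only its own variable, so (R1) holds with $k=r+1$. Conditions (R2), (R3) and the coefficient bound in (R4) hold with $\kappa=(nL)^C$.

The ball has gaussian probability at least $\exp(-(nL)^C)$. Hence $E\,e^{|z|}\le\exp((nL)^C)$ under the truncated distribution. Jensen's inequality then gives the exponential moment bound in (R4), with a larger $C$.

The polynomial $f$ is concave, so Theorem 2 applies in full with $d=2$. Use accuracy $\varepsilon/(nL)^C$. Then the precision matrix and linear term of $\hat f$, in the coordinates $z$, are within a small multiple of $\varepsilon$ of $I$ and $0$, in Frobenius and Euclidean norm. The formula for the Kullback–Leibler divergence between gaussians, with Pinsker's inequality, gives the claim for the untruncated gaussian.

(b) Among the first $\min(m,n)$ perturbed normals, each is within distance $\tau\xi$ of the span of the others with probability at most $\xi$. The same bound holds for the distance of any perturbed normal from the line through another. The least singular value of a matrix with at most $n$ independent rows is at least $n^{-1/2}$ times the least distance of a row from the span of the others. The lengths of the perturbed normals are at most $n^C$ with high probability. So, with probability at least $0.99$, the first two assumptions of (a) hold with $L=(n/\tau)^C$.

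If fewer than a fraction $\varepsilon/2$ of the examples are positive, output the empty set. Otherwise run the estimator on the positive examples. With probability at least $0.99$, the gaussian probability of $S$ is at most $\varepsilon$ in the first case and at least $\varepsilon/4$ in the second.

In the second case, $S\cap\{|z|^2\le8n/\varepsilon\}$ has probability at least $\varepsilon/8$. Its width in every direction is therefore at least $\varepsilon/8$, and it contains a ball of radius $\varepsilon/(8(n+1))$. The model is regular by the proof of (a). Theorem 2(b) gives $\mu(S\triangle\hat S)\le\varepsilon$, and the gaussian measure is at most $\mu$.

## F Proof of Theorem 5

By John's theorem, we may assume in the analysis that $S$ contains the unit ball and lies in the ball of radius $n$ about the origin. Use only facet-defining constraints, so that $b_j=\max_{x\in S}(-a_j^Tx)\ge1$. Every ray from the origin leaves $S$ within distance $n$. Hence, for every unit vector $z$, some $j$ has $|a_j^Tz|\ge1/n$.

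Choose $n$ normals with the largest absolute determinant, and let them be the rows of $M$. By Cramer's rule, every normal is a combination of these rows with coefficients in $[-1,1]$. Thus the singular values of $M$ lie in $[n^{-3/2},n^{1/2}]$.

Call a constraint *basic* if its normal is a row of $M$ up to sign. At most $2r$ constraints are not basic. In the coordinates $s=Mx$, condition (R1) holds with $k=2r+2$. It remains to deal with normals that are very close to each other.

Basic normals are at distance at least $n^{-3/2}$ from one another. So at most $2r+\binom{2r}2\le3r^2$ pairs of normals are closer than $n^{-3/2}/2$. Put

$$\delta_0=\frac{\varepsilon}{100n^2},\qquad\delta_{i+1}=\delta_i^A,$$

where the constant $A\ge2$ is chosen below. For some $i\in\{0,\dots,3r^2\}$, no distance between two normals lies in $[\delta_{i+1},\delta_i)$. Fix this $i$.

Keep all basic constraints. Go through the others in turn, and keep each one unless its normal is closer than $\delta_{i+1}$ to one already kept. The kept normals are separated by at least $\delta_i$, and they define a polyhedron $S'\supset S$.

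The offset of a discarded constraint differs from that of its kept neighbor by at most $n\delta_{i+1}$. Therefore

$$S'\cap\{|x|\le2n\}\subset(1+3n\delta_{i+1})S.$$

The right side lies strictly inside the ball of radius $2n$. By convexity, it contains all of $S'$. The uniform distributions on $S$ and $S'$ thus differ by at most $3n^2\delta_{i+1}$ in total variation.

The uniform distribution on $S'$ is $(2r+2,1,\delta_i^{-2})$-regular, with $f=0$. By Theorem 2(b), a batch size $T_i=\lceil\delta_i^{-C_1}\rceil$ gives relative volume error at most $\delta_i$ with probability at least $0.9$. Here $C_1$ depends only on $r$. Take $A=C_1+2$. Then samples of size $4T_i$ from $S$ and from $S'$ differ by less than $0.01$ in total variation. On data from $S$, the output $\hat S_i$ therefore satisfies

$$\operatorname{vol}(\hat S_i\setminus S)\le\tfrac\varepsilon2\operatorname{vol}(S)$$

with probability at least $0.89$.

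The index $i$ is unknown, so we run the estimator for every $i\le3r^2$ and let $\hat S=\bigcap_i\hat S_i$. Intersecting preserves the last bound. Inequality (C.7) holds for every run. With $C_1$ large enough, Markov's inequality gives $\operatorname{vol}(S\setminus\hat S)\le\frac\varepsilon2\operatorname{vol}(S)$ with probability at least $0.99$. Every $T_i$ is at most $(n/\varepsilon)^C$ with $C$ depending only on $r$, which completes the proof.
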